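\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{The Optimal Noise for R\'enyi Pufferfish Privacy:\\ From Gaussian to General Priors in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mechanisms for R\'enyi Pufferfish Privacy (RPP) usually fix a Gaussian or Laplace noise and calibrate its scale. We determine how much additive noise is needed when its distribution is free, for queries with values in $\R^d$ or in a Hilbert space. For two Gaussian priors, the least output variance is given, up to universal constants, by an explicit formula in the mean gap and the singular values $\lambda_k$ of the covariance gap. At a fixed budget, the covariance gap costs $\sum_k\lambda_k\ln(k+1)$ at each finite order $\alpha\ge2$, and $\sum_k k\lambda_k$ under pure Pufferfish privacy. The same formula, evaluated at the sum of the covariances, is the optimal worst-case noise for arbitrary priors with finite second moments, including Gaussian mixtures. Gaussian noise turns out to be exponentially suboptimal even for Gaussian priors. To hide whether the prior is $\cN(0,I_d)$ or $\cN(0,2I_d)$, every log-concave noise and every noise with independent coordinates needs variance $\Omega(\sqrt d)$ per coordinate. The optimum is $(1+o(1))\ln d/\ln\frac{\alpha}{\alpha-1}$, and an explicit noise with random variance attains it.
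\end{abstract}

\begin{IEEEkeywords}
R\'enyi divergence, Pufferfish privacy, optimal noise, Gaussian prior, covariance spectrum
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{released} value can disclose a secret that it does not contain, because its distribution depends on that secret. Differential Privacy (DP)~\cite{dmns} limits the influence of one record and does not model this dependence. Pufferfish Privacy~\cite{km} does: it requires the output distributions under two competing secrets to be close. R\'enyi Pufferfish Privacy (RPP)~\cite{pbtb} measures their distance by the R\'enyi divergence of order $\alpha$ and bounds it by a budget $\epsilon$.

Much of the work on these definitions aims to reduce the added noise. Recently, Yang et al.~\cite{source} calibrated Gaussian noise to scalar Gaussian and Gaussian-mixture priors, with applications to Bayesian networks and Gaussian processes in view. Their privacy loss has one term for the gap between the means and one for the gap between the variances. Two questions remain. How small can the noise be if it need not be Gaussian? And what happens when the release is a vector or a function? The second term is decisive for both. A mean gap occupies one direction, whereas a covariance gap leaks through every coordinate at once.

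In this work, we answer both questions. For $\alpha\in[2,\infty]$ and $\epsilon\in(0,1]$, define
\begin{equation}\label{eq:weights}
b=\min\Big\{\sqrt{\frac{\alpha}{\epsilon}},\frac1\epsilon\Big\},\qquad
L_k=\alpha\ln\Big(1+\frac{k}{1+\alpha\epsilon}\Big),
\end{equation}
where $L_k=k/\epsilon$ if $\alpha=\infty$. For a vector $m$ and a positive semidefinite operator $A$ with eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, define
\begin{equation}\label{eq:phi}
\Phi(m,A)=b^2|m|^2+\sum_{k\ge1}(b+L_k)\,\lambda_k(A).
\end{equation}
Consider two priors with mean gap $m$ and covariances $\Sigma_0,\Sigma_1$. Let $\OPT$ be the least mean square error of an additive noise that attains $(\alpha,\epsilon)$-RPP. Our contributions are the following.
\begin{enumerate}
\item For every two Gaussian priors, in any dimension including infinity, we prove
\[
c\,\Phi(m,|\Sigma_1-\Sigma_0|)-\Tr(\Sigma_0+\Sigma_1)\le\OPT\le C\,\Phi(m,|\Sigma_1-\Sigma_0|)
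\]
with universal constants $c,C>0$. This determines the least output variance up to a constant factor (Theorem~\ref{thm:main}).
\item For arbitrary priors, we construct a noise with error at most $C\,\Phi(m,\Sigma_0+\Sigma_1)$. No mixture fit, tail bound or transport condition is needed. For every value of $m$ and of $\Sigma_0+\Sigma_1$, some pair of priors requires this much noise (Theorems~\ref{thm:upper} and~\ref{thm:main}).
\item For isotropic Gaussian priors, we find the optimal noise with its exact leading constant. Its variance per coordinate grows as $\ln d$, while all log-concave noises and all product noises need $\sqrt d$ (Theorem~\ref{thm:sharp} and Proposition~\ref{prop:classical}).
\item We characterize when a Gaussian process can be released with finite error. We also show that hiding one of $M$ bounded covariances costs $\Theta(\ln d+\sqrt{M\ln d})$ per coordinate in the worst case, for $M\le d^{1-\Omega(1)}$ (Section~\ref{sec:app}).
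\end{enumerate}

\textbf{Related Works.}
Song et al.~\cite{swc} calibrated Laplace noise to the $\infty$-Wasserstein distance, and Ding~\cite{ding22} used the Kantorovich plan instead. Pierquin et al.~\cite{pbtb} treated RPP with general additive noise, instantiated by Gaussian, Laplace and independent Cauchy-type coordinates. Ding et al.~\cite{dyz} later introduced an $\alpha$-Wasserstein mechanism. Gaussian priors are studied in~\cite{ding24,co} under approximate guarantees and in~\cite{source} under RPP, and~\cite{ng} calibrates noise for a mutual-information variant. These works give sufficient conditions, or calibrate within a fixed noise family. We know of no earlier matching converse over all noise distributions for priors with different covariances. For approximate DP, where the secret is a shift, Gaussian noise is asymptotically optimal in high dimension in the regime of~\cite{wbp}. Our results show the opposite for a covariance gap.

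Three ideas that we use come from elsewhere. First, an uncertain noise power defeats energy detection. This is known from SNR walls~\cite{ts} and covert communication~\cite{sobers}, and random noise scales also appear in DP~\cite{r2dp}. The detection results concern error probabilities. R\'enyi divergence also charges for rare events, and these produce the logarithm in~\eqref{eq:weights}. Second, mixtures of convolution powers $Q^{*j}*P^{*(n-j)}$ are the catalysts of~\cite{dfly,an}. On their own they can have infinite R\'enyi divergence, and our construction repairs their endpoint at optimal cost. Third, our converse iterates the probability preservation inequality, as in group privacy~\cite{mironov}.

\textbf{Notation.}
Queries take values in a real separable Hilbert space $\cH$ with norm $|\cdot|$, for example $\R^d$. We write $\Var X=\E|X-\E X|^2$, $*$ for convolution, and $\delta_z$ for the point mass at $z$. A self-adjoint operator $\Delta$ has positive and negative parts $\Delta_\pm$, absolute value $|\Delta|=\Delta_++\Delta_-$, and operator norm $\|\Delta\|$. Finite lists of eigenvalues are padded with zeros. We set $\beta=\alpha-1$ and $q=\alpha/\beta$, with $q=1$ if $\alpha=\infty$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Unless stated otherwise, $\alpha\in[2,\infty]$ and $\epsilon\in(0,1]$.

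\textbf{Organization.}
Section~\ref{sec:prelim} collects definitions and tools. Section~\ref{sec:gauss} solves the isotropic case and proves the converse for all Gaussian priors. Section~\ref{sec:general} constructs the noise for general priors and proves the main theorem. Section~\ref{sec:app} gives applications, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\textbf{R\'enyi Pufferfish Privacy.}
A prior is the law of the query output $X$ given a secret. As in~\cite{source}, the priors are known, and the release is $Y=X+N$ with $N$ independent of $X$ and of the secret. For $\mu\ll\nu$, let $D_\alpha(\mu\|\nu)=\beta^{-1}\ln\E_\nu(d\mu/d\nu)^\alpha$ and $D_\infty(\mu\|\nu)=\ln\operatorname{ess\,sup}d\mu/d\nu$. Otherwise the divergence is infinite. We identify random variables with their laws inside $D_\alpha$.

\begin{definition}
A noise $N\sim\nu$ is $(\alpha,\epsilon)$-private for a family of priors if $D_\alpha(P*\nu\|P'*\nu)\le\epsilon$ for all $P,P'$ in the family. Its error is $\E|N|^2$. We write $\OPT(P_0,P_1)$ for the infimum of the error over private noises for $\{P_0,P_1\}$. In $\R^d$, we write $\theta^2=\E|N|^2/d$.
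\end{definition}

\textbf{R\'enyi Divergence.}
The divergence $D_\alpha$ is nondecreasing in $\alpha$, additive over products, weakly lower semicontinuous, and nonincreasing under Markov kernels~\cite{veh}. In particular, adding further independent noise preserves any bound on it. By H\"older's inequality, every event $B$ satisfies
\begin{equation}\label{eq:preserve}
\mu(B)^q\le e^{D_\alpha(\mu\|\nu)}\nu(B).
\end{equation}
For mixtures $\mu=\int\mu_y\,g(y)dy$ and $\mu'=\int\mu'_y\,g'(y)dy$ and finite $\alpha>1$, revealing the label $y$ gives
\begin{equation}\label{eq:label}
e^{\beta D_\alpha(\mu\|\mu')}\le\int g(y)^\alpha g'(y)^{-\beta}e^{\beta D_\alpha(\mu_y\|\mu'_y)}dy .
\end{equation}
For finite $\alpha>1$ and $|x|\le1/(2\alpha)$, the bound on the variance term in~\cite{source} reads
\begin{equation}\label{eq:gauss}
\beta D_\alpha\big(\cN(0,v)\|\cN(0,(1+x)v)\big)=\frac{\alpha\ln(1+x)-\ln(1+\alpha x)}2\le\frac{\alpha^2x^2}{2(1+\alpha x)}\le\alpha^2x^2 .
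\end{equation}

The weights~\eqref{eq:weights} satisfy $b\ge1$ and $L_{2k}\le2L_k$. Halving $\epsilon$ multiplies $\Phi$ by at most $4$. The next lemma explains the role of $b$.

\begin{lemma}\label{lem:test}
If $D_\alpha(\mu\|\nu)\le\epsilon$ and $D_\alpha(\nu\|\mu)\le\epsilon$, then $|\E_\mu f-\E_\nu f|^2\le8b^{-2}\Var_\nu f$ for every complex-valued $f\in L^2(\nu)$.
\end{lemma}
\begin{proof}
Let $a=\min\{\alpha,1+1/\epsilon\}\ge2$, so that $(a-1)\epsilon\le1$ and $\epsilon/a\le b^{-2}$. Let $\rho=d\mu/d\nu$. Then
\[
\tfrac12a(a-1)\,\E_\nu(\rho-1)_+^2\le\E_\nu[\rho^a-1-a(\rho-1)]\le e^{(a-1)\epsilon}-1\le2(a-1)\epsilon .
\]
Thus $\E_\nu(\rho-1)_+^2\le4b^{-2}$. By symmetry, $\E_\nu(1-\rho)_+^2\le\E_\mu(1/\rho-1)_+^2\le4b^{-2}$. Now apply the Cauchy--Schwarz inequality to $\E_\nu[(\rho-1)(f-\E_\nu f)]$.
\end{proof}

\textbf{Gaussian Small Balls.}
Let $Z\sim\cN(0,I_n)$ and let $U$ be any independent vector. Then $\E e^{-t|U+Z|^2}\le(1+2t)^{-n/2}$ for $t\ge0$. For $0<u<1$, Markov's inequality with $1+2t=1/u$ gives
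\begin{equation}\label{eq:ball}
\Pr(|U+Z|^2\le un)\le e^{-nJ(u)},\qquad J(u)=\frac{u-1-\ln u}{2}\ge\frac{(1-u)^2}4 .
\end{equation}

\section{RPP Gaussian Priors}\label{sec:gauss}

We begin with the isotropic family
\begin{equation}\label{eq:family}
\{\cN(0,vI_d):\sigma_-^2\le v\le\sigma_+^2\},\qquad\Delta=\sigma_+^2-\sigma_-^2>0,
\end{equation}
where $\sigma_-=0$ is allowed. We then turn to arbitrary means and covariances.

\subsection{Mechanism Design}

Under Gaussian noise of variance $T$, the secret only shifts the output variance $v+T$. We hide this shift by making $T$ random. Since $T$ cannot be negative, the hiding fails near its lower endpoint, where the privacy loss can be of order $d$. A doubly exponential lower tail makes this failure rare enough, with $T$ typically of order $\ln d$.

\begin{theorem}[Random-variance mechanism]\label{thm:mech}
Let $1<\alpha<\infty$ and $\epsilon>0$. Choose $\kappa>1/\ln q$ and set
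\[
\gamma=\alpha-\beta e^{1/\kappa}\in(0,1),\qquad a=\frac{\beta\epsilon}{\beta/\kappa+\ln(2/\gamma)},\qquad h=\frac{\alpha^2d}{(\sigma_-^2/\Delta+2\alpha)^2}.
\]
Let $W$ be a gamma variable of shape $a$ and rate $1$, and let $Z\sim\cN(0,I_d)$ be independent of it. Then
\[
N=\sqrt{\Delta\max\{T,2\alpha\}}\;Z,\qquad T=2\alpha+1+\kappa\ln\frac{2h}{\gamma W},
\]
is $(\alpha,\epsilon)$-private for the family~\eqref{eq:family}, and
\begin{equation}\label{eq:mech}
\theta^2\le\Delta\Big(2\alpha+1+\kappa\Big(\ln\frac{2h}\gamma\Big)_++\frac{2\kappa}a\Big).
\end{equation}
\end{theorem}
\begin{proof}
Rescale so that $\Delta=1$, and fix two prior variances $v,v'$. Let $U$ be the true prior variance plus $T$. Under both secrets, use the label
\[
y=\frac{2h}{\gamma}\exp\Big(\frac{v+2\alpha+1-U}{\kappa}\Big).
\]
It has a gamma law of shape $a$. Its rate is $1$ under $v$, and $\lambda=e^{(v'-v)/\kappa}\in[e^{-1/\kappa},e^{1/\kappa}]$ under $v'$.

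Given $y$, the two outputs are isotropic Gaussians with variances $\max\{U,v+2\alpha\}$ and $\max\{U,v'+2\alpha\}$. If $y\le2h/\gamma$, then $U\ge v+2\alpha+1$ and these variances coincide. Otherwise, they are at least $\sigma_-^2+2\alpha$ and differ by at most $1$, so~\eqref{eq:gauss} bounds the conditional value of $\beta D_\alpha$ by $h\le\gamma y/2$. Since $\alpha-\beta\lambda\ge\gamma$, inequality~\eqref{eq:label} gives
\[
e^{\beta D_\alpha}\le\int_0^\infty\lambda^{-a\beta}\frac{y^{a-1}}{\Gamma(a)}e^{-(\alpha-\beta\lambda)y}e^{\gamma y/2}dy\le e^{a\beta/\kappa}\Big(\frac2\gamma\Big)^a=e^{\beta\epsilon}.
\]
Finally, $\E(-\ln W)_+\le\Gamma(a)^{-1}\int_0^1y^{a-1}\ln(1/y)\,dy=1/(a\Gamma(a+1))\le2/a$, which proves~\eqref{eq:mech}.
\end{proof}

The choice $\kappa=2\alpha$ has $e^{1/\kappa}\le2\alpha/(2\alpha-1)$. Hence $\gamma\ge1/2$ and $a\ge\beta\epsilon/2$. Since $h\le d/4$, we obtain the closed form
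\begin{equation}\label{eq:closed}
\theta^2\le\Delta\Big(2\alpha\ln d+2\alpha+1+\frac{8\alpha}{(\alpha-1)\epsilon}\Big).
\end{equation}

\subsection{Determining the Optimal Variance}

The converse uses the fact that a privacy bound against one Gaussian increment can be applied repeatedly.

\begin{lemma}\label{lem:iterate}
Let $\alpha\in(1,\infty]$ and $\epsilon>0$. Let $Y,G_1,G_2,\dots$ be independent, with the $G_i$ identically distributed and $D_\alpha(Y\|Y+G_1)\le\epsilon$. For a Borel set $B$, put $x_j=-\ln\Pr(Y+G_1+\dots+G_j\in B)$. Then $x_j+\beta\epsilon\le q^j(x_0+\beta\epsilon)$ if $\alpha<\infty$, and $x_j\le x_0+j\epsilon$ if $\alpha=\infty$.
\end{lemma}
\begin{proof}
Adding $j$ independent increments to both arguments does not increase the divergence. So~\eqref{eq:preserve} gives $x_{j+1}\le qx_j+\epsilon$. For finite $\alpha$, this is $x_{j+1}+\beta\epsilon\le q(x_j+\beta\epsilon)$.
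\end{proof}

\begin{theorem}[Sharp constant]\label{thm:sharp}
Fix $1<\alpha<\infty$ and $\epsilon>0$, and let $d_*=d\Delta^2/\sigma_+^4$. As $d_*\to\infty$, uniformly in $d$ and $\sigma_\pm$, the infimum of $\theta^2$ over all private noises for~\eqref{eq:family} is
\[
(1+o(1))\,\frac{\Delta\,\ln d_*}{\ln\frac{\alpha}{\alpha-1}} .
\]
The same holds if only the two extreme priors are protected.
\end{theorem}
\begin{proof}
For the upper bound, use $h\le\alpha^2d_*$ in~\eqref{eq:mech}, with a fixed $\kappa$ arbitrarily close to $1/\ln q$.

For the lower bound, let $\Delta=1$ and $v=\sigma_-^2$, so that $d_*=d/(v+1)^2$. Let $N$ be private for the two extreme priors. We may assume $\theta^2\le\ln d_*/\ln q$. Fix $c>1$. We apply Lemma~\ref{lem:iterate} with
\[
Y=N+\sqrt v\,Z,\qquad G_i\sim\cN(0,I_d),\qquad B=\{y:|y|^2\le d(v+c\theta^2+1)\}.
\]
With probability at least $1-1/c$, we have $|N|^2\le c\theta^2d$. Given such an $N$, the variable $|Y|^2$ has mean at most $d(v+c\theta^2)$. Its variance is $2dv^2+4v|N|^2\le d^2(2+4c\theta^2)/d_*=o(d^2)$. By Chebyshev's inequality, $x_0\le\ln\frac{2c}{c-1}$ for large $d_*$.

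Take $j=\lceil c\theta^2\rceil+2$. The vector $Y+G_1+\dots+G_j$ has the law of $N+\sqrt{v+j}\,Z$. So~\eqref{eq:ball} with $u=1-1/(v+j)$ yields $x_j\ge d/(4(v+j)^2)\ge d_*/(4j^2)$. By the lemma, $4j^2q^j(x_0+\beta\epsilon)\ge d_*$. Since $j=O(\ln d_*)$, this gives $c\theta^2\ln q\ge\ln d_*-O(\ln\ln d_*)$. Now let $c$ decrease to $1$.
\end{proof}

\subsection{A Converse for All Gaussian Priors}

\begin{theorem}\label{thm:lower}
Let $X_i\sim\cN(m_i,\Sigma_i)$ on $\cH$, with $m=m_1-m_0$ and $\Delta=\Sigma_1-\Sigma_0$. If $N$ is private for this pair and has finite error, then the outputs $Y_i=X_i+N$ satisfy
\[
\Var Y_0\gtrsim\Phi(m,\Delta_+),\qquad\Var Y_0+\Var Y_1\gtrsim\Phi(m,|\Delta|).
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:test} with $f(y)=\langle y,m\rangle$ gives $b^2|m|^2\le8\Var Y_0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\Delta$, with orthonormal eigenvectors $e_k$. Put $v_k=\Var\langle Y_0,e_k\rangle$.

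We first bound a single coordinate. Let $f(y)=\exp(it\langle y-\E Y_0,e_k\rangle)$ with $t^2=1/(v_k+\lambda_k)$. Then $|\E f(Y_0)|\ge1-t^2v_k/2\ge1/2$ and $\Var f(Y_0)\le t^2v_k$. Moreover, $|\E f(Y_1)|=e^{-t^2\lambda_k/2}|\E f(Y_0)|$, so the two expectations differ by at least $t^2\lambda_k/8$. Lemma~\ref{lem:test} gives $b^2\lambda_k^2\le512\,v_k(v_k+\lambda_k)$. As $b\ge1$, it follows that
\begin{equation}\label{eq:onedim}
v_k\ge b\lambda_k/1024 .
\end{equation}

Next, fix an index $n$ and project onto the span of $\{e_k:n/2<k\le n\}$, which has dimension $n'=\lceil n/2\rceil$. Let $Y$ be the projection of $Y_0$ and write $\Var Y=n'\lambda_nr$. By~\eqref{eq:onedim}, $r\gtrsim b\ge1$. The projection of $Y_1$ has the law of $Y+G_1$, where $G_1$ is an independent Gaussian vector with covariance at least $\lambda_nI$.

Apply Lemma~\ref{lem:iterate} to the ball $B$ with center $\E Y$ and squared radius $2n'\lambda_nr$. Markov's inequality gives $x_0\le1$. For $j=\lceil2e^5r\rceil$, inequality~\eqref{eq:ball} with $u=e^{-5}$ gives $x_j\ge2n'$. If $\alpha<\infty$, we obtain
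\[
q^j\ge\frac{2n'+\beta\epsilon}{1+\beta\epsilon}\ge1+\frac{n'}{1+\alpha\epsilon}.
\]
Since $\ln q\le2/\alpha$, this implies $j\ge L_{n'}/2$. If $\alpha=\infty$, then $j\ge(2n'-1)/\epsilon\ge L_{n'}$. In both cases $r\gtrsim j\gtrsim L_n$, and therefore
\[
\frac1n\sum_{n/2<k\le n}v_k\gtrsim(b+L_n)\lambda_n .
\]
Sum over $n$. Each $v_k$ receives total weight at most $\sum_{k\le n<2k}1/n\le1$. This proves the first claim.

By symmetry, $\Var Y_1\gtrsim\Phi(m,\Delta_-)$. The second claim follows because $\lambda_{2n}(|\Delta|)\le\lambda_{2n-1}(|\Delta|)\le\lambda_n(\Delta_+)+\lambda_n(\Delta_-)$ and $L_{2n}\le2L_n$.
\end{proof}

\subsection{Comparison with Standard Noise}

No recalibration of the usual noise families reaches the rate of Theorem~\ref{thm:sharp}. To show this, we use the thin-shell theorem of Klartag and Lehec~\cite[Theorem~1.1]{kl}: a log-concave vector $U$ in $\R^d$ with mean zero and identity covariance has $\Var(|U|^2)\lesssim d$.

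\begin{proposition}\label{prop:classical}
Let $N$ be private for $\cN(0,\sigma_-^2I_d)$ and $\cN(0,\sigma_+^2I_d)$. If $N$ is log-concave or has independent coordinates, then $\theta^2+\sigma_-^2\gtrsim(\sigma_+^2-\sigma_-^2)\,b\sqrt d$.
\end{proposition}
\begin{proof}
Let $\sigma_+^2-\sigma_-^2=1$, and let $Y_0,Y_1$ be the outputs under $\sigma_-^2,\sigma_+^2$. Their laws are equivalent and $Y_1$ has a density, so the covariance $A$ of $Y_0$ is invertible.

If $N$ is log-concave, so is $Y_0$. The function $f(y)=|A^{-1/2}(y-\E Y_0)|^2$ then has $\Var f(Y_0)\lesssim d$. Also $\E f(Y_1)-\E f(Y_0)=\Tr A^{-1}\ge d^2/\Tr A$. Lemma~\ref{lem:test} gives $\Tr A\gtrsim bd^{3/2}$, and $\Tr A\le d(\theta^2+\sigma_-^2)$.

If the coordinates are independent, their divergences add. At least half of them are thus private with budget $\min\{\epsilon,4\epsilon/d\}$. The value of $b$ at this budget is at least $\sqrt d/2$ times its value at $\epsilon$. Apply~\eqref{eq:onedim} to these coordinates.
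\end{proof}

For example, take $\alpha=3$, $\epsilon=1$, $d=10^6$ and prior variances $1$ and $2$. Isotropic Gaussian noise, calibrated by the exact formula in~\eqref{eq:gauss}, needs $\theta^2\approx865$. The bound~\eqref{eq:closed} gives $\theta^2<102$.

\section{RPP General Priors}\label{sec:general}

We now match Theorem~\ref{thm:lower}. The construction uses only second moments, so it covers Gaussian mixtures with any number of components.

\subsection{Mechanism Design}

Let $P,Q$ be centered priors, and let the noise contain independent draws from both. Switching the secret from $P$ to $Q$ then looks like replacing one of the noise's $P$-draws by a $Q$-draw. A random number $j$ of replacements hides this switch, provided that the supply of $P$-draws never runs out. We keep an infinite supply at finite cost by conditioning blocks of draws to have almost constant sums. The first lemma chooses the law of $j$, allowing a cost $c_j$ for undoing a conditioning.

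Given $\eta>0$ with $1/\alpha\le\eta\le1$, define
\begin{equation}\label{eq:R}
r_j=\eta\Big(1+\frac1{2\alpha}\Big)^j,\qquad R_j=\sum_{i<j}r_i,\qquad\text{so that}\quad r_j=\eta+\frac{R_j}{2\alpha}\quad(j\ge0).
\end{equation}

\begin{lemma}\label{lem:chain}
Let $\nu_0,\nu_1,\dots$ be probability measures with $Q*\nu_j\le e^{c_j}P*\nu_{j+1}$, where $c_j\ge0$ and $C_j:=\sum_{i<j}c_i\le R_j/4$. Let $p_j$ be the probability weights proportional to $e^{C_j-R_j}$, and let $\nu=\sum_jp_j\nu_j$. Then
\[
\sum_jp_je^{R_j/2}\le e^4\qquad\text{and}\qquad D_\alpha(Q*\nu\|P*\nu)\le9\eta .
\]
\end{lemma}
\begin{proof}
For $j\le1/\eta\le\alpha$, we have $r_j\le2\eta$ and $R_j\le2$. Hence $\sum_je^{C_j-R_j}\ge e^{-2}/\eta$ and $p_j\le e^2\eta\,e^{-3R_j/4}$. Since $R_j\ge\eta j$, the first sum is at most $e^2\eta/(1-e^{-\eta/4})\le5e^2\le e^4$.

The hypothesis gives $p_j\,Q*\nu_j\le e^{r_j}p_{j+1}\,P*\nu_{j+1}$. If $\alpha=\infty$, then $r_j=\eta$, and summing over $j$ finishes the proof. Otherwise, attach the label $j+1$ to the $j$-th term of $Q*\nu$, and the label $j$ to the $j$-th term of $P*\nu$. On the label $j+1$, the likelihood ratio is at most $e^{r_j}$. As $\beta r_j\le\beta\eta+R_j/2$, data processing gives
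\[
e^{\beta D_\alpha(Q*\nu\|P*\nu)}\le\sum_jp_je^{\beta r_j}\le e^{\beta\eta+4}.
\]
Finally, $4/\beta\le8/\alpha\le8\eta$.
\end{proof}

The second lemma supplies the conditioning, through a standard entropy bound for quantization.

\begin{lemma}\label{lem:local}
Let $\mu$ be a centered law on $\cH$ with finite second moment and covariance $\Sigma$. For every integer $K\ge1$, there is a probability measure $\varphi\le e^{15K}\mu$, with mean $z$, such that
\[
|z|^2\le3\Tr\Sigma,\qquad\Var\varphi\le3\sum_k\lambda_k(\Sigma)\min\{1,k^2/K^2\}.
\]
\end{lemma}
\begin{proof}
Assume $\Sigma\ne0$. Let $S\sim\mu$ have coordinates $S_k$ in an eigenbasis of $\Sigma$, with variances $\lambda_k$. For $k\le K$, let $U_k$ be the integer nearest to $KS_k/(k\sqrt{\lambda_k})$, and let $U_k=0$ if $\lambda_k=0$. Then $\E|U_k|\le2K/k$. Gibbs' inequality, against weights proportional to $e^{-|u|k/K}$ on $\mathbb Z$, bounds the entropy of $U_k$ by $2+\ln(3K/k)$. So $U=(U_1,\dots,U_K)$ has entropy at most $K(3+\ln3)\le5K$.

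Consider the three nonnegative functions
\[
-\ln\Pr(U=u),\qquad|\E[S\mid U=u]|^2,\qquad\Var(S\mid U=u).
\]
Their averages over $U$ are at most $5K$, $\Tr\Sigma$ and $\sum_k\lambda_k\min\{1,k^2/K^2\}$, respectively. Divide each function by its bound and add the results. At some $u$ of positive probability, the sum is at most $3$. Let $\varphi$ be the law of $S$ given $U=u$.
\end{proof}

The third lemma handles budgets below $1/\alpha$.

\begin{lemma}\label{lem:amplify}
Let $\alpha<\infty$ and suppose that $D_{2\alpha}(Q*\nu\|P*\nu)\le9/(2\alpha)$. For an integer $n\ge1$, let $\nu'=\sum_iu_i\,Q^{*i}*P^{*(2n-i)}$, where the probability weights $u_i$ are proportional to $(n-|i-n|)_+^4$. Then $D_\alpha(Q*\nu*\nu'\|P*\nu*\nu')\lesssim\alpha/n^2$.
\end{lemma}
\begin{proof}
Let $\rho$ be the density of $Q*\nu*\nu'$ with respect to $P*\nu*\nu'$, and take expectations under the latter. Data processing gives $\E\rho^{2\alpha}\le e^9$.

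The two laws are mixtures of the same measures $Q^{*i}*P^{*(2n+1-i)}*\nu$, with weights $u_{i-1}$ and $u_i$. The function $(x-1)^4/(x+1)^3$ is convex on $[0,\infty)$, being a perspective of $t^4$. Data processing for its $f$-divergence gives
\[
\E\frac{(\rho-1)^4}{(\rho+1)^3}\le\sum_{i=1}^{2n}\frac{(u_i-u_{i-1})^4}{(u_i+u_{i-1})^3}\le\frac{2n\cdot4^4}{n^5/5}\lesssim n^{-4}.
\]
Here we used $s^4-(s-1)^4\le4s^3$ for $s\ge1$, and that the normalizing sum of the weights is at least $n^5/5$. By Taylor's theorem,
\[
\rho^\alpha\le1+\alpha(\rho-1)+\tfrac12\alpha\beta(\rho-1)^2\max\{1,\rho\}^{\alpha-2}.
\]
Since $(\rho+1)^3\max\{1,\rho\}^{2\alpha-4}\le8(1+\rho^{2\alpha})$, the Cauchy--Schwarz inequality yields $\E\rho^\alpha-1\lesssim\alpha\beta/n^2$. To finish, use $\beta D_\alpha\le\E\rho^\alpha-1$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $P_0,P_1$ be any laws on $\cH$ with finite second moments, mean gap $m$ and covariances $\Sigma_0,\Sigma_1$. Then $\OPT(P_0,P_1)\lesssim\Phi(m,\Sigma_0+\Sigma_1)$.
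\end{theorem}
\begin{proof}
Assume that the right side is finite. Let $P,Q$ be the centered versions of $P_0,P_1$. Write $\lambda_k=\lambda_k(\Sigma_0+\Sigma_1)$ and $V=\sum_k\lambda_k$.

\emph{Step 1: the claim.} For $\eta$ as in~\eqref{eq:R}, put $g(x)=\alpha\ln(1+x/(\alpha\eta))$, which means $x/\eta$ if $\alpha=\infty$. We claim that, if $\sum_kg(k)\lambda_k<\infty$, some $\nu$ satisfies
\begin{equation}\label{eq:claim}
D_\alpha(Q*\nu\|P*\nu)\le9\eta,\qquad\int|x|^2d\nu\lesssim\sum_kg(k)\lambda_k .
\end{equation}
We will use that $g$ is increasing, $g(1)\ge(\ln2)/\eta$, $g(x)\le x/\eta$, and $g(cx)\le cg(x)$ for $c\ge1$.

\emph{Step 2: blocks of draws.} Let $t_0=0$, and let $t_l=\min\{j:R_j\ge120\cdot2^l\}$ for $l\ge1$. These times increase strictly, because $R_{j+1}\le\frac54R_j+1$. We have $R_j\ge2\alpha\eta(e^{j/(3\alpha)}-1)$ for finite $\alpha$, and $R_j=\eta j$ for $\alpha=\infty$. Thus $t_l\lesssim g(2^l)$.

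For $l\ge1$, put $n_l=t_{l+1}-t_l$ and apply Lemma~\ref{lem:local} to $P^{*n_l}$ with $K=2^l$. We obtain $\varphi_l\le e^{15\cdot2^l}P^{*n_l}$, with mean $z_l$, such that
\[
|z_l|^2\le3n_lV,\qquad\Var\varphi_l\le3n_l\sum_k\lambda_k\min\{1,k^24^{-l}\}.
\]
Fix $k$, and let $l_0$ be the least $l\ge1$ with $2^l\ge k$. Then
\[
\sum_{l\ge1}n_l\min\{1,k^24^{-l}\}\le t_{l_0}+\sum_{l\ge l_0}t_{l+1}k^24^{-l}\lesssim g(k)+g(k)\sum_{l\ge l_0}k2^{-l}\lesssim g(k).
\]
Hence $\sum_l\Var\varphi_l\lesssim\sum_kg(k)\lambda_k$. Let $\bar\varphi_l=\varphi_l*\delta_{-z_l}$. The convolutions $\psi_l=\bar\varphi_{l+1}*\bar\varphi_{l+2}*\cdots$ exist, since the corresponding series of independent centered vectors converge in $L^2$.

\emph{Step 3: the noise.} For $t_l<j\le t_{l+1}$, and also for $j=l=0$, define
\[
\nu_j=Q^{*j}*P^{*(t_{l+1}-j)}*\delta_{-(z_1+\dots+z_l)}*\psi_l .
\]
If $j<t_{l+1}$, then $Q*\nu_j=P*\nu_{j+1}$. If $j=t_{l+1}$, put $\omega=Q^{*(j+1)}*\delta_{-(z_1+\dots+z_{l+1})}*\psi_{l+1}$. Then
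\[
Q*\nu_j=\omega*\varphi_{l+1},\qquad P*\nu_{j+1}=\omega*P^{*n_{l+1}} .
\]
So we may take $c_{t_l}=15\cdot2^l$ for $l\ge1$, and $c_j=0$ at all other times. For $j\le t_1$ we have $C_j=0$. For $t_l<j\le t_{l+1}$ with $l\ge1$, we have $C_j\le30\cdot2^l\le R_j/4$. Lemma~\ref{lem:chain} now gives the divergence bound in~\eqref{eq:claim}.

For the error, note that $|z_1+\dots+z_l|^2\le3l\,t_{l+1}V$. Also $t_{l+1}\lesssim2^l/\eta$ and $(1+3l)2^l\lesssim e^{R_j/2}$. Therefore
\[
\int|x|^2d\nu_j\le(1+3l)t_{l+1}V+\sum_i\Var\varphi_i\lesssim e^{R_j/2}\frac V\eta+\sum_kg(k)\lambda_k .
\]
Average with the weights $p_j$, and use Lemma~\ref{lem:chain} and $1/\eta\lesssim g(1)$. This proves~\eqref{eq:claim}.

\emph{Step 4: the budget.} If $\alpha\epsilon\ge9$, take $\eta=\epsilon/9$. Then $g(k)\le10L_k$.

If $\alpha\epsilon<9$, apply the claim at order $2\alpha$ with $\eta=1/(2\alpha)$. The weights are then $2\alpha\ln(1+k)\le20L_k$. Add the noise of Lemma~\ref{lem:amplify} with $n=\lceil C\sqrt{\alpha/\epsilon}\rceil$ for a large universal $C$. This lowers $D_\alpha$ to at most $\epsilon$. It adds error at most $2nV\lesssim bV$, since $\sqrt{\alpha/\epsilon}\le3b$ in this case.

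In both cases, one direction of the divergence is at most $\epsilon$, with error $\lesssim\Phi(0,\Sigma_0+\Sigma_1)$. Exchange $P$ and $Q$ and add the two noises independently. The sum is private for $\{P,Q\}$.

\emph{Step 5: the means.} Use this noise at budget $\epsilon/2$ and add $\xi m$. Here $\xi$ is an independent scalar, either $\cN(0,\alpha/\epsilon)$ or Laplace with scale $2/\epsilon$, whichever has smaller variance. This term hides the shift $m$ with budget $\epsilon/2$ and has error at most $8b^2|m|^2$. Additivity and data processing complete the proof.
\end{proof}

\subsection{Determining the Optimal Noise}

\begin{theorem}[Main theorem]\label{thm:main}
The following hold with universal constants, for every $\cH$, $\alpha\in[2,\infty]$ and $\epsilon\in(0,1]$.
\begin{enumerate}
\item For Gaussian priors $P_i=\cN(m_i,\Sigma_i)$, let $m=m_1-m_0$, $\Delta=\Sigma_1-\Sigma_0$ and $V=\Tr(\Sigma_0+\Sigma_1)$. Then
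\[
\OPT(P_0,P_1)\lesssim\Phi(m,|\Delta|)\lesssim\OPT(P_0,P_1)+V .
\]
\item For every $m$ and every positive semidefinite trace-class $\Sigma$,
\[
\sup\OPT(P_0,P_1)\asymp\Phi(m,\Sigma),
\]
where the supremum is over all pairs of laws with mean gap $m$ and $\Sigma_0+\Sigma_1=\Sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, let $A=\Sigma_0+\Delta_+=\Sigma_1+\Delta_-$. Then
\begin{equation}\label{eq:reduce}
P_0*\cN(0,|\Delta|)=\cN(m_0,\Delta_-)*\cN(0,A),\qquad P_1*\cN(0,|\Delta|)=\cN(m_1,\Delta_+)*\cN(0,A).
\end{equation}
It thus suffices to add $\cN(0,|\Delta|)$ and a private noise for $\{\cN(m_0,\Delta_-),\cN(m_1,\Delta_+)\}$. These two covariances sum to $|\Delta|$, so Theorem~\ref{thm:upper} gives the left inequality. The right inequality follows from Theorem~\ref{thm:lower}, since $\Var Y_0+\Var Y_1\le2\E|N|^2+V$.

In the second part, the upper bound is Theorem~\ref{thm:upper}. For the lower bound, apply Theorem~\ref{thm:lower} to $P_0=\delta_0$ and $P_1=\cN(m,\Sigma)$, where $Y_0=N$.
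\end{proof}

Theorem~\ref{thm:upper} extends to finitely many priors $P_s$, with error $\lesssim\sum_s\Phi(m_s,\Sigma_s)$. Indeed, let the $N_s$ be independent, with $N_s$ private at budget $\epsilon/2$ for $\{\delta_0,P_s\}$. Center them, which does not affect privacy, and add them all. Under secret $t$, the output has the law of $\sum_s(N_s+\mathbf 1\{s=t\}X_s)$ with $X_s\sim P_s$. A change of secret alters only two of these independent terms.

When the location of the priors is unknown, the converses also apply to nonadditive mechanisms. This is the Hunt--Stein averaging argument.

\begin{proposition}
Let $\cM$ be a Markov kernel on $\R^d$ with $\sup_x\E|\cM(x)-x|^2\le\mathcal E$. Suppose that $D_\alpha(\cM(X_i+z)\|\cM(X_{1-i}+z))\le\epsilon$ for $i=0,1$ and all $z\in\R^d$, where $X_i\sim P_i$. Then $\OPT(P_0,P_1)\le\mathcal E$.
\end{proposition}
\begin{proof}
Let $U$ be independent and uniform on $[-R,R]^d$, and put $N_R=\cM(U)-U$. Conditioning on $U$ shows that the two variables $\cM(X_i+U)-U$ satisfy the divergence bounds. As $R\to\infty$, the total variation distance between $(X_i,X_i+U)$ and $(X_i,U)$ tends to zero. Hence so does the distance between $\cM(X_i+U)-U$ and $X_i+N_R$. Since $\E|N_R|^2\le\mathcal E$, a subsequence of $N_R$ converges weakly. By lower semicontinuity, its limit is private and has error at most $\mathcal E$.
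\end{proof}

\subsection{A Sampling Mechanism}

The conditioning in Lemma~\ref{lem:local} may be expensive to simulate. In finite dimension and at finite order, it can be avoided.

\begin{proposition}\label{prop:sample}
Let $\cH=\R^d$ and $\alpha<\infty$, and put $n_*=b+\alpha\ln(2d/\epsilon)$. Any two priors with finite second moments admit a private noise with error $\lesssim b^2|m|^2+n_*\Tr(\Sigma_0+\Sigma_1)$. The noise is a sum of two Gaussian vectors, a multiple of $m$, and an expected $O(n_*)$ independent draws from the centered priors.
\end{proposition}
\begin{proof}
Let $P,Q$ be as in the proof of Theorem~\ref{thm:upper}, and let $G=\cN(0,\Sigma_0)$. On the range of $\Sigma_0$, Jensen's inequality gives
\[
\frac{d(P*G)}{dG}(y)=\E_{X\sim P}\exp\Big(\langle y,\Sigma_0^{-1}X\rangle-\tfrac12\langle X,\Sigma_0^{-1}X\rangle\Big)\ge e^{-d/2}.
\]
Set $n=\lceil3\alpha\ln(2d/\eta)\rceil$ and $\nu_j=Q^{*j}*P^{*(n-j)_+}*G$. We may take $c_j=0$ for $j<n$ and $c_j=d/2\le r_j/4$ for $j\ge n$, so Lemma~\ref{lem:chain} applies. As $j\le R_j/\eta\le\alpha R_j$, the expected number of draws is $O(n)$. Now follow Steps 4 and 5 above, in which $\eta\ge\epsilon/18$.
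\end{proof}

For Gaussian mixtures, this noise is easy to sample, and its error does not depend on the number of components.

\section{Applications}\label{sec:app}

\subsection{Gaussian Process Queries}

When a whole function is released, there may be no private noise of finite error. The threshold can be located exactly.

\begin{corollary}\label{cor:gp}
For two Gaussian priors on $\cH$, let $\lambda_k=\lambda_k(|\Sigma_1-\Sigma_0|)$.
\begin{enumerate}
\item For $2\le\alpha<\infty$, a private noise of finite error exists if and only if $\sum_k\lambda_k\ln k<\infty$.
\item For $2\le\alpha<\infty$, a private Gaussian noise exists if and only if $\sum_k\lambda_k^{2/3}<\infty$.
\item For $\alpha=\infty$, a private noise of finite error exists if and only if $\sum_kk\lambda_k<\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first and third statements follow from Theorem~\ref{thm:main}, since $V<\infty$.

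Suppose that a Gaussian noise is private. The two outputs are then equivalent Gaussian measures, with trace-class covariances $A$ and $A+\Delta$. By the Feldman--H\'ajek theorem~\cite{bogachev}, $\Delta=A^{1/2}TA^{1/2}$ for a Hilbert--Schmidt operator $T$. Thus $\Delta$ is a product of three Hilbert--Schmidt operators, and H\"older's inequality for singular values gives $\sum_k\lambda_k^{2/3}<\infty$.

Conversely, by~\eqref{eq:reduce} it suffices to treat the covariances $\Delta_-$ and $\Delta_+$, which are diagonal in a common basis. Add $\cN(0,t|\Delta|^{2/3})$. For large $t$, inequality~\eqref{eq:gauss} bounds both divergences between the centered outputs by $\alpha^2\beta^{-1}t^{-2}\sum_k\lambda_k^{2/3}\le\epsilon/2$. A Gaussian multiple of $m$ hides the means.
\end{proof}

For example, let the secret be the amplitude of a fractional Brownian motion in $L^2[0,1]$ with Hurst index $H$. Then $\lambda_k$ is of order $k^{-1-2H}$~\cite{bronski}. RPP at finite order is attainable with finite error for every $H\in(0,1)$. Gaussian noise attains it only for $H>1/4$. Pure Pufferfish privacy requires $H>1/2$, so it fails for Brownian motion itself.

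\subsection{Many Secrets}

The advantage over Gaussian noise persists until the number of secrets is close to the dimension. Consider families of $M+1$ centered Gaussian priors on $\R^d$ with covariances $0\preceq\Sigma_s\preceq I$. Let $\theta^2_{M,d}$ be the supremum, over such families, of the optimal $\theta^2$.

\begin{theorem}\label{thm:many}
Let $2\le\alpha<\infty$, $d\ge2$ and $1\le M\le d$. With a constant $C_{\alpha,\epsilon}$ depending only on $\alpha$ and $\epsilon$,
\[
\ln d+\sqrt{M\ln(ed/M)}\ \lesssim\ \theta^2_{M,d}\ \le\ C_{\alpha,\epsilon}\min\big\{\ln d+\sqrt{M\ln d},\ \sqrt d\big\}.
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} For isotropic Gaussian noise, diagonalize the two output covariances simultaneously. Then~\eqref{eq:gauss} applies in each coordinate with $|x|\le\theta^{-2}$, which gives the bound of order $\sqrt d$.

For the other bound, let $\xi\sim\cN(0,(2\alpha/\epsilon)I_{M+1})$ and $A(\xi)=\sum_s\xi_s\Sigma_s$. Add centered Gaussian noise with the random covariance $A(\xi)+\|A(\xi)\|I$. Independently, add the noise of~\eqref{eq:closed} for variances in $[0,1]$ and budget $\epsilon/2$.

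Under secret $s$, use the label $y=\xi+e_s$. The labels under two secrets have divergence $\epsilon/2$. Given $y$, the output before the last noise is Gaussian with covariance $A(y)+\|A(y)-\Sigma_s\|I$. For two secrets, these covariances have the form $B$ and $B+tI$ with $B\succeq0$ and $0\le t\le1$. The last noise therefore bounds the conditional divergence by $\epsilon/2$, and~\eqref{eq:label} gives privacy.

Finally, $\E\Tr A(\xi)=0$. For symmetric $d\times d$ matrices and independent standard Gaussians $Z_s$, we have $\E\|\sum_sZ_s\Sigma_s\|\le(2\|\sum_s\Sigma_s^2\|\ln(2d))^{1/2}$~\cite{tropp}. Since $\|\sum_s\Sigma_s^2\|\le M+1$, the upper bound follows.

\emph{Lower bound.} It suffices to treat $\alpha=2$ and $\epsilon=1$. Theorem~\ref{thm:lower}, with covariances $0$ and $I$, gives the term $\ln d$. For the other term, we may assume $C_0\ln d\le M\le d/C_0$ for a large universal $C_0$. Smaller $M$ and bounded $d$ are covered by the first term, and larger $M$ by monotonicity in $M$.

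Let $h=\lfloor\frac12\ln(d/M)\rfloor\ge9$, and choose $n=\lfloor d/h\rfloor$ disjoint blocks of $h$ coordinates. Then $n\ge d/(2h)\ge Me^h$ and $\binom nM\le e^{3hM}$. For independent uniform $a_1,\dots,a_n\in\{\pm1\}^M$ and a set $S$ of $M$ indices, we have $\E\exp(|\sum_{k\in S}a_k|^2/(4M))\le2^{M/2}$. A union bound thus gives a choice with $|\sum_{k\in S}a_k|^2\le16hM^2$ for all such $S$. By convexity,
\begin{equation}\label{eq:signs}
\Big|\sum_k\pi_ka_k\Big|^2\le16h\quad\text{for every probability vector $\pi$ with }\max_k\pi_k\le1/M .
\end{equation}
Let $\Sigma_0=0$. For $1\le s\le M$, let $\Sigma_s$ be the projection onto the blocks in $S_s=\{k:a_{ks}=1\}$.

Let $N$ be private for this family, with blocks $N_k$. Put $\tau=200\theta^2+1$, $w_k=e^{-|N_k|^2/(2\tau)}$ and $\pi_k=w_k/\sum_iw_i$. With probability at least $0.96$, we have $|N|^2\le d\tau/8$. On this event, Jensen's inequality gives $\sum_kw_k\ge ne^{-h/8}\ge M$, so~\eqref{eq:signs} applies. Average over $s$ and use Markov's inequality. We find a fixed $s$ such that, with probability at least $0.92$, this event holds and
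\[
\Big|\sum_k\pi_ka_{ks}\Big|\le\zeta:=20\sqrt{h/M}\le1/14 .
\]
Call such $N$ typical. Let $W$ and $W'$ be the sums of $w_k$ over $S_s$ and over its complement. For typical $N$, we have $e^{-3\zeta}\le W/W'\le e^{3\zeta}$ and $W\ge\frac n3e^{-h/8}\ge ne^{-h/4}\ge M$.

Consider the statistic
\[
F(y)=\sum_{k\in S_s}e^{-|y_k|^2/(2\tau)}\Big/\sum_{k\notin S_s}e^{-|y_k|^2/(2\tau)} .
\]
Under secret $0$, the event $\{F\ge e^{-3\zeta}\}$ has probability at least $0.92$. Under secret $s$, condition on a typical $N$. The denominator is still $W'$. The numerator is a sum of independent variables in $[0,1]$. By H\"older's inequality, its mean is
\[
\Big(\frac\tau{\tau+1}\Big)^{h/2}\sum_{k\in S_s}w_k^{\tau/(\tau+1)}\le e^{-\frac{h}{2(\tau+1)}}\,W\Big(\frac nW\Big)^{\frac1{\tau+1}}\le We^{-h/(8\tau)},
\]
so its variance is at most $W$. Since $5\sqrt W\le\zeta W$, Chebyshev's inequality gives $F\le e^{3\zeta}(e^{-h/(8\tau)}+\zeta)$ with conditional probability at least $0.96$.

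If $e^{-h/(8\tau)}+\zeta<e^{-6\zeta}$, then $\{F\ge e^{-3\zeta}\}$ has probability at most $0.12$ under secret $s$. This contradicts~\eqref{eq:preserve}, because $0.92^2>0.12\,e$. Hence $e^{-h/(8\tau)}\ge1-7\zeta\ge e^{-14\zeta}$, so $\tau\ge\sqrt{hM}/2240$. For large $C_0$, this gives $\theta^2\gtrsim\sqrt{hM}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The functional $\Phi$ determines, up to universal constants, the least output variance for any two Gaussian priors. It also determines the worst-case noise for general priors with given second-order data. Its covariance term shows that in high dimension the choice of noise distribution can matter far more than the calibration of its scale.

Several questions remain open. The constants in the general construction are not optimized, and the general converse assumes $\alpha\ge2$ and $\epsilon\le1$. When the priors' own variance dominates $\Phi$, Theorem~\ref{thm:main} determines the output variance but not the added noise. Theorem~\ref{thm:sharp} resolves this for isotropic priors as $d_*\to\infty$. The bounds of Theorem~\ref{thm:many} match for $M\le d^{1-\Omega(1)}$ and for $M=\Omega(d)$, and differ by at most a factor of order $\sqrt{\ln d}$ in between. Finally, our converses do not cover mechanisms that read the secret itself.

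\begin{thebibliography}{99}
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.
\bibitem{km} D. Kifer and A. Machanavajjhala, ``Pufferfish: A framework for mathematical privacy definitions,'' \emph{ACM Trans. Database Syst.}, vol.~39, 2014.
\bibitem{pbtb} C. Pierquin, A. Bellet, M. Tommasi, and M. Boussard, ``R\'enyi Pufferfish privacy: General additive noise mechanisms and privacy amplification by iteration via shift reduction lemmas,'' in \emph{Proc. ICML}, 2024.
\bibitem{source} W. Yang, N. Ding, Z. Zhang, Z. Li, J. Sun, J. An, Y. Liu, and L. Zhu, ``R\'enyi Pufferfish privacy with Gaussian-based priors: From single Gaussian to mixture model,'' arXiv:2604.23649, 2026.
\bibitem{swc} S. Song, Y. Wang, and K. Chaudhuri, ``Pufferfish privacy mechanisms for correlated data,'' in \emph{Proc. SIGMOD}, 2017.
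\bibitem{ding22} N. Ding, ``Kantorovich mechanism for Pufferfish privacy,'' in \emph{Proc. AISTATS}, 2022.
\bibitem{dyz} N. Ding, W. Yang, and Z. Zhang, ``$\alpha$-Wasserstein mechanism for R\'enyi Pufferfish privacy,'' arXiv:2605.05723, 2026.
\bibitem{ding24} N. Ding, ``Approximation of Pufferfish privacy for Gaussian priors,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~19, 2024.
\bibitem{co} M. Chen and O. Ohrimenko, ``Protecting global properties of datasets with distribution privacy mechanisms,'' in \emph{Proc. AISTATS}, 2023.
\bibitem{ng} T. Nuradha and Z. Goldfeld, ``Pufferfish privacy: An information-theoretic study,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
\bibitem{wbp} Y. Wei, A. Bienstock, and A. Polychroniadou, ``Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy,'' arXiv:2606.08681, 2026.
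\bibitem{ts} R. Tandra and A. Sahai, ``SNR walls for signal detection,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~2, 2008.
\bibitem{sobers} T. V. Sobers, B. A. Bash, S. Guha, D. Towsley, and D. Goeckel, ``Covert communication in the presence of an uninformed jammer,'' \emph{IEEE Trans. Wireless Commun.}, vol.~16, 2017.
\bibitem{r2dp} M. Mohammady et al., ``R$^2$DP: A universal and automated approach to optimizing the randomization mechanisms of differential privacy for utility metrics with no known optimal distributions,'' in \emph{Proc. ACM CCS}, 2020.
\bibitem{dfly} R. Duan, Y. Feng, X. Li, and M. Ying, ``Multiple-copy entanglement transformation and entanglement catalysis,'' \emph{Phys. Rev. A}, vol.~71, 2005.
\bibitem{an} G. Aubrun and I. Nechita, ``Stochastic domination for iterated convolutions and catalytic majorization,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~45, 2009.
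\bibitem{mironov} I. Mironov, ``R\'enyi differential privacy,'' in \emph{Proc. IEEE CSF}, 2017.
\bibitem{veh} T. van Erven and P. Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{kl} B. Klartag and J. Lehec, ``Thin-shell bounds via parallel coupling,'' arXiv:2507.15495, 2025.
\bibitem{bogachev} V. I. Bogachev, \emph{Gaussian Measures}. American Mathematical Society, 1998.
\bibitem{bronski} J. C. Bronski, ``Small ball constants and tight eigenvalue asymptotics for fractional Brownian motions,'' \emph{J. Theoret. Probab.}, vol.~16, 2003.
\bibitem{tropp} J. A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol.~8, 2015.
\end{thebibliography}

\end{document}
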